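\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\msign}{msign}

\title{Convergence of LoRA-TSD: A Short Proof via Two Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LoRA-TSD trains a low-rank adapter by taking Muon-style steps in the tangent
space of the fixed-rank manifold. Andriianov, Veprikov and Beznosikov proved
that its tangent-projected gradient has an $O(N^{-1/2})$ best-iterate rate and
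tends to zero under diminishing step sizes. Their proof of the limit uses
Wedin's $\sin\Theta$ theorem, a perturbation analysis of the tangent projector
and an argument by contradiction over excursion intervals. We replace all three
by one inner-product identity. It shows that the squared norm of the projected
gradient can fall in one step by at most a constant times the first-order
descent term. The theorem then follows from two telescoping sums, with the
original constant and a weaker restriction on the step size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank adaptation (LoRA) lowers the cost of fine-tuning a large model by
freezing each weight matrix and learning only a correction $BA$ of small
rank~\citep{hu2022}. The loss sees the two factors only through their product.
Several optimizers therefore choose a step for the product first and translate
it into factor updates afterwards~\citep{lorapro,riemannion}.

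LoRA-TSD, introduced by \citet{tsd}, does this with the orthogonalized step of
Muon~\citep{muon}. Its convergence theorem has two parts. The first bounds the
smallest projected gradient among the first $N$ iterates, and comes from a
standard descent inequality. The second says that, for diminishing step sizes
$\eta_k$, the whole sequence $g_k$ of projected gradients tends to zero. Most of
the original proof serves the second part. Descent gives
$\sum_k\eta_k\|g_k\|_*<\infty$, which by itself forces only a subsequence to
vanish. To go further one has to compare $g_k$ with $g_{k+1}$, and these lie in
different tangent spaces.

We make the comparison through the factors. Write $g_k=UA_k+B_kV$. With the same
$U$ and $V$, the matrix $UA_{k+1}+B_{k+1}V$ is tangent at the next iterate, so it
is orthogonal to the normal component of the next gradient. This gives
\[
  \|g_k\|_F^2-\|g_{k+1}\|_F^2\le 3C\,\eta_k\|g_k\|_* ,
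\]
where $C$ is the constant in the descent inequality. The right-hand side is
already known to be summable. Hence $\|g_k\|_F^2$ is bounded by the tail of a
convergent series.

\paragraph{Contributions.}
\begin{itemize}
  \item We prove the full convergence theorem for LoRA-TSD from one lemma about
    a single step. The proof uses only orthogonality, elementary norm
    inequalities and the quadratic upper bound for a smooth function.
  \item The same proof relaxes the condition
    $\eta_k\le\min\{1,\delta^2/(2\sqrt2)\}$ to $\eta_k\le1$, where $\delta$ is a
    lower bound on the singular values of the factors. It also gives the
    explicit bound~\eqref{eq:tail} at every iterate.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Convergence of LoRA optimizers.}
The only earlier proof of Theorem~\ref{thm:tsd} that we know is that of
\citet{tsd}. It has four lemmas. Two bound the size of a step and lead to the
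descent inequality. We keep these estimates and rederive them in a few lines.
The third bounds the motion of the row and column projectors, using principal
angles and the theorem of \citet{wedin}. The fourth deduces that $\|g_k\|_*$
changes by $O(\eta_k)$ per step. The limit then follows by showing that
infinitely many crossings from $\varepsilon$ to $2\varepsilon$ would make
$\sum_k\eta_k\|g_k\|_*$ diverge. Our proof does without the last two lemmas,
Wedin's theorem and the crossing argument.

\paragraph{Spectral-norm optimizers on manifolds.}
Summing a descent inequality along a retraction is the usual route to
best-iterate rates~\citep{bac}. \citet{mcsd} and \citet{imuon} obtain such rates
for other manifold versions of Muon. Last-iterate stationarity of Muon itself,
with finitely many Newton--Schulz iterations, is studied by \citet{litan}.

\paragraph{Convergence of the whole gradient sequence.}
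The crossing argument is classical~\citep{bt}. It can be replaced by a lemma on
numerical sequences \citep{ais,mairal,orabona}, but one must then still prove the
$O(\eta_k)$ bound on the increments. The idea that we use, controlling the
increments of the \emph{squared} gradient norm by the summable descent term,
appears in \citet{bottou} and, on manifolds, in \citet{bonnabel}. Bonnabel bounds
the increase of the squared norm by a Taylor expansion, for a $C^3$ loss and
iterates in a compact set. Neither hypothesis is assumed here. We bound the
decrease instead, which needs no further derivatives and leaves no second-order
remainder.

\paragraph{Geometry of the fixed-rank manifold.}
It is well known that the inverse of the smallest singular value controls how
fast the tangent space turns~\citep{kl,wccl}. Our estimate~\eqref{eq:E} is a bound
of this kind for a single tangent vector. Holding its coordinates $(U,V)$ fixed
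is an elementary form of vector transport~\citep{ams}.

\section{Method}
\label{sec:method}

This section recalls the setting and the algorithm of \citet{tsd}.

\subsection{Notation}

\paragraph{LoRA parametrization and gradients.}
Let $\cL:\R^{m\times n}\to\R$ be a differentiable loss and $\overline W$ the
frozen weight. The iterates are $W_k=\overline W+B_kA_k$ for $k\ge0$, with
$B_k\in\R^{m\times r}$ and $A_k\in\R^{r\times n}$. Put $G_k=\nabla\cL(W_k)$. We
write $\ip{X}{Y}=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|_2$, $\|\cdot\|_F$,
$\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

\paragraph{Tangent space.}
For factors $B,A$ of rank $r$, let $A^\dagger=A^\top(AA^\top)^{-1}$ and
$B^\dagger=(B^\top B)^{-1}B^\top$. Then $P_A=A^\dagger A$ and $P_B=BB^\dagger$ are
orthogonal projectors. The tangent space
\[
  T=\{UA+BV:\ U\in\R^{m\times r},\ V\in\R^{r\times n}\}
\]
consists of matrices of rank at most $2r$. The orthogonal projector onto it
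satisfies
\begin{equation}
  \cP_T(Z)=ZP_A+P_BZ(I-P_A),\qquad Z-\cP_T(Z)=(I-P_B)Z(I-P_A).
  \label{eq:proj}
\end{equation}
Indeed, the two right-hand sides add up to $Z$, the first lies in $T$, and the
second is orthogonal to $T$. We write $T_k$ for the tangent space at $(B_k,A_k)$
and $g_k=\cP_{T_k}(G_k)$ for the projected gradient.

\subsection{Tangent-space spectral descent}

\paragraph{Reconstructing the factors.}
The \emph{canonical split} of $X\in T$ is the pair
\begin{equation}
  U=XA^\dagger,\qquad V=B^\dagger(X-UA)=B^\dagger X(I-P_A).
  \label{eq:split}
\end{equation}
By Eq.~\eqref{eq:proj}, it satisfies $UA+BV=X$.

\begin{algo}[LoRA-TSD, without momentum]
\label{alg:tsd}
Fix an integer $\tau\ge1$. For $k=0,1,\dots$:
\begin{enumerate}
  \item Set $X_0=g_k$ and $X_{t+1}=\cP_{T_k}(\msign X_t)$ for $0\le t<\tau$.
  \item Let $(\Delta B_k,\Delta A_k)$ be the canonical split of $-\eta_kX_\tau$.
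  \item Set $B_{k+1}=B_k+\Delta B_k$ and $A_{k+1}=A_k+\Delta A_k$.
\end{enumerate}
\end{algo}

Here $\msign X$ is obtained from $X$ by replacing its nonzero singular values by
$1$. The proof uses only that $\|\msign X\|_2\le1$.

\section{Theory}
\label{sec:theory}

\subsection{Convergence guarantees}

We work under the four hypotheses of \citet{tsd}.

\begin{assumption}[Smoothness and bounded gradients]
\label{a1}
For all $W,W'$ we have $\|\nabla\cL(W)-\nabla\cL(W')\|_*\le M\|W-W'\|_2$, and for
all $k$ we have $\|G_k\|_2\le G_{\max}$.
\end{assumption}

\begin{assumption}[Lower bound]
\label{a2}
$\cL(W)\ge\cL_*$ for all $W$.
\end{assumption}

\begin{assumption}[Nondegenerate factors]
\label{a3}
$\sigma_r(A_k),\sigma_r(B_k)\ge\delta>0$ for all $k$.
\end{assumption}

\begin{assumption}[Alignment]
\label{a4}
At every iteration, $\ip{g_k}{X_\tau}\ge c_0\|g_k\|_*$ with a fixed $c_0>0$.
\end{assumption}

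\paragraph{Discussion of assumptions.}
No upper bound on the factors is assumed, and the iterates need not stay in a
compact set. As \citet{tsd} observe, \ref{a4} holds with $c_0=1$ when $\tau=1$,
because $\ip{g_k}{X_1}=\ip{g_k}{\msign g_k}=\|g_k\|_*$.

\paragraph{Convergence rate.}
Define
\[
  \kappa=1+\frac{\sqrt2}{\delta^2},\qquad
  C=\frac{2rG_{\max}}{\delta^2}+M\kappa^2 .
\]
This is the constant $C$ of \citet[Theorem~1]{tsd}, and the following statement
contains that theorem.

\begin{theorem}[Convergence of LoRA-TSD]
\label{thm:tsd}
Suppose that Algorithm~\ref{alg:tsd} is run with $0<\eta_k\le1$ and that
\ref{a1}--\ref{a4} hold.
\begin{enumerate}
  \item[(i)] \emph{Constant step size.} If $\eta_k\equiv\eta$, then for every
  $N\ge1$,
  \[
    \min_{0\le k<N}\|g_k\|_*\le\frac{\cL(W_0)-\cL_*}{c_0\eta N}+\frac{C\eta}{c_0}.
  \]
  When the step size is $\eta=\sqrt{(\cL(W_0)-\cL_*)/(CN)}$, this bound equals
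  \[
    \frac{2}{c_0}\sqrt{\frac{C(\cL(W_0)-\cL_*)}{N}} .
  \]
  \item[(ii)] \emph{Diminishing step size.} If $\sum_k\eta_k=\infty$ and
  $\sum_k\eta_k^2<\infty$, then $\sum_k\eta_k\|g_k\|_*<\infty$, and for every $k$,
  \begin{equation}
    \|g_k\|_*^2\le6rC\sum_{j\ge k}\eta_j\|g_j\|_* .
    \label{eq:tail}
  \end{equation}
  In particular, $\|g_k\|_*\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The consequence for the factor gradients noted by \citet{tsd} follows at once.
By Eq.~\eqref{eq:proj}, these gradients are $B_k^\top G_k=B_k^\top g_k$ and
$G_kA_k^\top=g_kA_k^\top$. In case (ii) they tend to zero whenever the factors are
bounded.
\end{remark}

\paragraph{The Frobenius counterpart.}
\citet{tsd} also analyze LoRA-Pro~\citep{lorapro} in the form
\begin{equation}
  B_{k+1}=B_k-\eta(I-P_{B_k})G_kA_k^\dagger,\qquad
  A_{k+1}=A_k-\eta B_k^\dagger G_k .
  \label{eq:pro}
\end{equation}
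That result needs only a descent inequality. For completeness we include it, with
a condensed version of their argument.

\begin{theorem}[Convergence of LoRA-Pro]
\label{thm:pro}
Assume \ref{a1}--\ref{a3}, with every norm in \ref{a1} replaced by the Frobenius
norm. Put $\gamma=G_{\max}/\delta^2$ and $C_F=\gamma+\frac M2(1+\gamma)^2$. If
$0<\eta\le\min\{1,1/(2C_F)\}$, then the iterates~\eqref{eq:pro} satisfy
$\|g_k\|_F\to0$ and, for every $N\ge1$,
\[
  \min_{0\le k<N}\|g_k\|_F\le\sqrt{\frac{2(\cL(W_0)-\cL_*)}{\eta N}} .
\]
\end{theorem}

Appendix~\ref{app:proofs} proves both theorems.

\section{Conclusion}

The convergence theorem for LoRA-TSD rests on two one-step inequalities that
share the term $\eta_k\|g_k\|_*$. Summing the first shows that this term is
summable, and summing the second shows that $g_k$ tends to zero. No perturbation
theory for subspaces is needed. Like the original result, ours concerns exact
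gradients without momentum, and it assumes nondegeneracy and alignment along the
trajectory.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

We use the inequalities $|\ip{X}{Y}|\le\|X\|_*\|Y\|_2$ and
$\|X\|_2\le\|X\|_F\le\|X\|_*$, and $\|PXQ\|\le\|P\|_2\|X\|\|Q\|_2$ for each of the
three norms. Under \ref{a3} both pseudoinverses have spectral norm at most
$1/\delta$. So, in each of the three norms, the canonical split~\eqref{eq:split}
satisfies
\begin{equation}
  \|U\|,\ \|V\|\le\|X\|/\delta .
  \label{eq:splitbound}
\end{equation}
Integrating the gradient along a segment and applying \ref{a1} gives
\begin{equation}
  \cL(W')-\cL(W)\le\ip{\nabla\cL(W)}{W'-W}+\tfrac M2\|W'-W\|_2^2 .
  \label{eq:taylor}
\end{equation}

\paragraph{Notation.}
When treating a single step we drop the index $k$ and mark quantities at
iteration $k+1$ with a prime.

\subsection{Setup for Theorem~\ref{thm:tsd}}

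\begin{lemma}[One step]
\label{lem:step}
Under \ref{a1}, \ref{a3} and \ref{a4}, a step of Algorithm~\ref{alg:tsd} with
$0<\eta\le1$ satisfies
\begin{align}
  c_0\eta\|g\|_* &\le \cL(W)-\cL(W')+C\eta^2, \label{eq:loss}\\
  \|g\|_F^2-\|g'\|_F^2 &\le 3C\eta\|g\|_* . \label{eq:grad}
\end{align}
\end{lemma}

\begin{proof}
\emph{Size of the step.} We have $X_\tau=\cP_T(Z)$ with $\|Z\|_2\le1$. For a unit
vector $x$, Eq.~\eqref{eq:proj} gives
$\|X_\tau x\|\le\|P_Ax\|+\|(I-P_A)x\|\le\sqrt2$. Since
$W'-W=-\eta X_\tau+\Delta B\,\Delta A$, Eq.~\eqref{eq:splitbound} yields
\begin{equation}
  \|\Delta B\|_2,\ \|\Delta A\|_2\le\frac{\sqrt2\,\eta}{\delta},\qquad
  \|W'-W\|_2\le\sqrt2\,\eta+\frac{2\eta^2}{\delta^2}\le\sqrt2\,\kappa\eta .
  \label{eq:size}
\end{equation}

\emph{The loss.} As $X_\tau\in T$, we have
$\ip{G}{X_\tau}=\ip{g}{X_\tau}\ge c_0\|g\|_*$. The product $\Delta B\,\Delta A$ has
rank at most $r$, so its nuclear norm is at most $2r\eta^2/\delta^2$. By
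Eq.~\eqref{eq:taylor},
\[
  \cL(W')-\cL(W)\le-c_0\eta\|g\|_*+\frac{2rG_{\max}}{\delta^2}\eta^2+M\kappa^2\eta^2,
\]
which is Eq.~\eqref{eq:loss}.

\emph{The projected gradient.} Let $g=UA+BV$ be the canonical split of $g$, and put
$E=U\Delta A+\Delta B\,V$. By Eq.~\eqref{eq:splitbound} in the nuclear norm and
Eq.~\eqref{eq:size},
\begin{equation}
  g+E=UA'+B'V\in T',\qquad \|E\|_*\le\frac{2\sqrt2\,\eta}{\delta^2}\|g\|_* .
  \label{eq:E}
\end{equation}
The orthogonality relations $\ip{g}{G-g}=0$ and $\ip{g+E}{G'-g'}=0$ combine into the
identity
\begin{equation}
  \ip{g}{g-g'}=\ip{g}{G-G'}-\ip{E}{G'-g'} .
  \label{eq:identity}
\end{equation}
Here $\|G-G'\|_2\le\sqrt2\,M\kappa\eta$ by \ref{a1} and Eq.~\eqref{eq:size}, and
$\|G'-g'\|_2\le\|G'\|_2\le G_{\max}$ by Eq.~\eqref{eq:proj}. Using
$\|g-g'\|_F^2\ge0$ and then Eq.~\eqref{eq:identity}, we obtain
\[
  \|g\|_F^2-\|g'\|_F^2\le2\ip{g}{g-g'}
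  \le2\sqrt2\Bigl(M\kappa+\frac{2G_{\max}}{\delta^2}\Bigr)\eta\|g\|_*
  \le3C\eta\|g\|_* ,
\]
because $\kappa\ge1$ and $r\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tsd}}

Adding Eq.~\eqref{eq:loss} over the first $N$ steps and using \ref{a2} gives
\begin{equation}
  c_0\sum_{k<N}\eta_k\|g_k\|_*\le\cL(W_0)-\cL_*+C\sum_{k<N}\eta_k^2 .
  \label{eq:sum}
\end{equation}

\paragraph{Part (i): constant step size.}
Divide Eq.~\eqref{eq:sum} by $c_0\eta N$ and bound the minimum by the mean.
Substituting the stated $\eta$ gives the second formula.

\paragraph{Part (ii): diminishing step size.}
By Eq.~\eqref{eq:sum}, $\sum_k\eta_k\|g_k\|_*<\infty$. Since $\sum_k\eta_k=\infty$,
some subsequence of $(g_N)$ tends to zero. For $N>k$, adding Eq.~\eqref{eq:grad}
over steps $k,\dots,N-1$ gives
\[
  \|g_k\|_F^2\le\|g_N\|_F^2+3C\sum_{j\ge k}\eta_j\|g_j\|_* .
\]
Let $N\to\infty$ along that subsequence. As $g_k$ has rank at most $2r$, we have
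$\|g_k\|_*^2\le2r\|g_k\|_F^2$, and Eq.~\eqref{eq:tail} follows. Its right-hand side
is the tail of a convergent series, so $\|g_k\|_*\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:pro}}

Put $U=(I-P_B)GA^\dagger$ and $V=B^\dagger G$. By Eq.~\eqref{eq:proj}, $UA+BV=g$,
and $U$ and $V$ do not change if $G$ is replaced by $g$. Hence
$\|UV\|_F\le\|g\|_F^2/\delta^2\le\gamma\|g\|_F$. The step
$W'-W=-\eta g+\eta^2UV$ therefore has Frobenius norm at most
$(1+\gamma)\eta\|g\|_F$. Since $\ip{G}{g}=\|g\|_F^2$, the Frobenius form of
Eq.~\eqref{eq:taylor} gives
\[
  \cL(W')-\cL(W)\le
  \Bigl(-\eta+\gamma\eta^2+\tfrac M2(1+\gamma)^2\eta^2\Bigr)\|g\|_F^2
  \le-\tfrac\eta2\|g\|_F^2 .
\]
Thus $\sum_k\|g_k\|_F^2\le2(\cL(W_0)-\cL_*)/\eta$, which implies both claims. \qed

\end{document}
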